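# A Direct Proof of the Min-Max Theorem for Transversal Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

S. Fujishige and S. Tanigawa (2014) proved that the minimum of a transversal submodular function $f$ with $f(\emptyset)=0$ is the negative of the smallest $\ell_{1,\infty}$ norm of a vector in an associated polyhedron. They also proved that an integral optimal vector exists when $f$ is integer-valued. Their proof is a reduction to the min-max theorem of J. Edmonds (1970) for submodular set functions.

We give a short proof of the full theorem that relies on no other result. An optimal vector is written down as the differences of the minima of $f$ over the first $0,1,\dots,n$ blocks of the underlying partition. Its feasibility follows from one induction, whose step uses the defining inequality of $f$ once. The same construction gives explicit optimal vectors for the min-max theorems of Huber and Kolmogorov ($k$-submodular functions, $k\ge2$) and of Kuivinen (submodular functions on products of diamonds).

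*Mathematics Subject Classification*: 90C27, 52B40.
*Key words*: transversal submodular functions, $k$-submodular functions, min-max relation, greedy algorithm

## 1 Introduction

J. Edmonds [1] expressed the minimum of a submodular set function as a maximum over the nonpositive vectors of its submodular polyhedron. Analogous formulas were obtained by F. Kuivinen [6] for submodular functions on products of diamonds and by A. Huber and V. Kolmogorov [5] for $k$-submodular functions. S. Fujishige and S. Tanigawa [4] then introduced transversal submodular (t-submodular) functions, which include all these classes, and proved a min-max theorem for them [4, Theorem 2.4].

The proof in [4] is the only earlier proof of the general theorem known to us. It has four steps.

1. An auxiliary set function $F$ is defined by minimizing $f$ over each collection of blocks, and $F$ is shown to be submodular.
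2. Edmonds' min-max theorem, including its integrality statement, is applied to $F$.
3. The nonpositive vectors in the polyhedron of $F$ are identified with certain vectors in the polyhedron of $f$.
4. The maximization problem for $f$ is reduced to those vectors.

For $k$-submodular functions there are also proofs by tight sets and exchange arguments, in [4, Section 3.2] and [5, Section 3].

Here we replace the four steps by a formula for an optimal vector and a few lines of induction. The argument needs no auxiliary submodular function, no second polyhedron, no tight sets and no duality theorem. Integrality is read off from the formula. Edmonds' theorem, on which the earlier proof rests, comes out as a special case.

The ingredients have the following origins. Minimizing over blocks, and using nonpositive vectors that are constant on each block, are ideas of [4]. Taking differences along a chain is Edmonds' greedy algorithm [1], and our induction is modelled on its textbook verification (see [2] and [8, Chapter 44]). Indeed, our vector is a greedy vector of $F$, copied to the elements of each block. Our contribution is the observation that this one vector is already optimal and that its feasibility can be checked on $f$ directly.

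Section 2 contains the whole proof. Sections 3 and 4, which are not needed for it, apply the construction to $k$-submodular functions and to diamonds.

## 2 The Min-Max Theorem for Transversal Submodular Functions

Consider a finite set $V$ partitioned into nonempty *blocks* $U_1,\dots,U_n$, where $n\ge1$. Let $\mathcal T$ be the family of *subtransversals*, the subsets of $V$ with at most one element in each block. For $T\in\mathcal T$ put $I(T)=\{i\mid T\cap U_i\neq\emptyset\}$.

Let $\bigtriangledown,\bigtriangleup:\mathcal T\times\mathcal T\to\mathcal T$ be any two operations such that

$$I(T\bigtriangledown S)\subseteq I(T)\cup I(S),\qquad I(T\bigtriangleup S)\subseteq I(T)\cap I(S)\qquad(\forall T,S\in\mathcal T).\tag{1}$$

Following [4], a function $f:\mathcal T\to\mathbb R$ is *t-submodular* if $f(\emptyset)=0$ and

$$f(T)+f(S)\ge f(T\bigtriangledown S)+f(T\bigtriangleup S)\qquad(\forall T,S\in\mathcal T).\tag{2}$$

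For $z\in\mathbb R^V$ write $z(T)=\sum_{v\in T}z(v)$, and define

$$\|z\|_{1,\infty}=\sum_{i=1}^n\max_{v\in U_i}|z(v)|,\qquad \mathrm P(f)=\{z\in\mathbb R^V\mid \forall T\in\mathcal T:\ z(T)\le f(T)\}.$$

Fix a t-submodular function $f$. For $i=0,1,\dots,n$ let $V_i=U_1\cup\dots\cup U_i$ (so $V_0=\emptyset$) and

$$m_i=\min\{f(T)\mid T\in\mathcal T,\ T\subseteq V_i\}.$$

Then $0=m_0\ge m_1\ge\dots\ge m_n=\min f$. Define $z^*\in\mathbb R^V$ by

$$z^*(v)=d_i:=m_i-m_{i-1}\le0\qquad(v\in U_i,\ i=1,\dots,n).\tag{3}$$

Thus $z^*(T)=\sum_{j\in I(T)}d_j$ for every $T\in\mathcal T$.

**Lemma 2.1.** *We have $z^*(T)\le f(T)$ for all $T\in\mathcal T$.*

(Proof) Both sides vanish for $T=\emptyset$. For $T\ne\emptyset$ we use induction on $i=\max I(T)$. Choose $S\in\mathcal T$ with $S\subseteq V_{i-1}$ and $f(S)=m_{i-1}$. By (1),

$$T\bigtriangledown S\subseteq V_i,\qquad I(T\bigtriangleup S)\subseteq I(T)\setminus\{i\}.$$

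The first inclusion gives $f(T\bigtriangledown S)-f(S)\ge m_i-m_{i-1}=d_i$. The second shows that the induction hypothesis applies to $T\bigtriangleup S$ and, as all $d_j$ are nonpositive, that $z^*(T\bigtriangleup S)\ge z^*(T)-d_i$. Hence, by (2),

$$f(T)\ \ge\ f(T\bigtriangledown S)-f(S)+f(T\bigtriangleup S)\ \ge\ d_i+z^*(T\bigtriangleup S)\ \ge\ z^*(T).\qquad\square$$

**Theorem 2.2** (Fujishige and Tanigawa [4]). *Every t-submodular function $f$ satisfies*

$$\min\{f(T)\mid T\in\mathcal T\}=\max\{-\|z\|_{1,\infty}\mid z\in\mathrm P(f)\}.\tag{4}$$

*The maximum is attained by the vector $z^*$ in (3), which is integral if $f$ is integer-valued.*

(Proof) For $T\in\mathcal T$ and $z\in\mathrm P(f)$ we have $f(T)\ge z(T)\ge-\|z\|_{1,\infty}$, because $T$ has at most one element in each block. On the other hand, $z^*\in\mathrm P(f)$ by Lemma 2.1, and

$$-\|z^*\|_{1,\infty}=d_1+\dots+d_n=m_n=\min f.$$

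Each entry of $z^*$ is a difference of two values of $f$, which gives the integrality. $\square$

The proof assumes nothing about the operations beyond (1). In particular, $T\bigtriangleup S$ need not be a subset of $T$, since $z^*(T\bigtriangleup S)$ depends only on which blocks it meets. The vector $z^*$ is nonpositive and constant on each block, so we also obtain the extra property of a maximizer that is used in the applications in [4].

When all blocks are singletons and the operations are union and intersection, $z^*\le\mathbf 0$ turns (4) into $\min f=\max\{z(V)\mid z\in\mathrm P(f),\ z\le\mathbf 0\}$. This is Edmonds' theorem.

## 3 $k$-submodular functions

Assume that every block has at least two elements. For $T,S\in\mathcal T$ let $T\sqcap S=T\cap S$, and let $T\sqcup S$ be obtained from $T\cup S$ by deleting every pair of distinct elements that lie in a common block. These operations satisfy (1). A function that is t-submodular with respect to them is called *$k$-submodular*, where $k=\max_i|U_i|$.

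A vector $y\in\mathbb R^V$ is *unified* if, for each $i$, it takes a value $a_i\ge0$ at one element of $U_i$ and the value $-a_i$ at all the others. The theorem of Huber and Kolmogorov [5, Theorem 1 and Lemma 7] strengthens (4) by restricting the maximum to unified vectors. We obtain an optimal one by changing signs in $z^*$. The feasibility check below is that of [5, Lemma 1] and [4, Lemma 3.11].

**Theorem 3.1** (Huber and Kolmogorov [5]). *Suppose that $|U_i|\ge2$ for all $i$ and that $f$ is $k$-submodular with $f(\emptyset)=0$. Then the maximum in (4) is attained by a unified vector, which can be chosen integral if $f$ is integer-valued.*

(Proof) Let $K$ minimize $f$. Since $f(K)\ge z^*(K)\ge\sum_i d_i=f(K)$, we have $z^*(K)=f(K)$, and $d_i=0$ for all $i\notin I(K)$. In each block choose one element outside $K$, and reverse the sign of $z^*$ at the chosen elements. The resulting vector $y$ is unified, has the same norm as $z^*$, and is integral whenever $z^*$ is. It remains to show that $y\in\mathrm P(f)$.

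Let $T\in\mathcal T$. The vectors $y$ and $z^*$ agree on $K$ and on all blocks missed by $K$, hence on $T\sqcup K$ and $T\sqcap K$. Moreover, $y(u)+y(v)\le0$ for each pair $\{u,v\}$ deleted in forming $T\sqcup K$. Therefore

$$y(T)+f(K)=y(T)+y(K)\le y(T\sqcup K)+y(T\sqcap K)\le f(T\sqcup K)+f(T\sqcap K)\le f(T)+f(K),$$

so $y(T)\le f(T)$. $\square$

## 4 Submodular functions on diamonds

Assume now that each block is a disjoint union $U_i=A_i\cup\{1_i\}$ with $|A_i|\ge2$. Add a least element $0_i$, let $1_i$ be the greatest element, and let the elements of $A_i$ be pairwise incomparable. The resulting lattice is a *diamond*. We identify $\mathcal T$ with the product of these lattices, reading $T\cap U_i=\emptyset$ as the coordinate $0_i$. Its order is denoted by $\preceq$, and its operations $\vee$ and $\wedge$ satisfy (1).

Kuivinen's theorem, as stated in [4, Theorem 4.4], involves two conditions on $y\in\mathbb R^V$, required for every $i$.

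**(K1)** $y(1_i)=\max\{y(a)+y(b)\mid a,b\in A_i,\ a\ne b\}$.

**(K2)** For some $p_i\in A_i$, the vector $y$ is constant on $A_i\setminus\{p_i\}$, with value at most $y(p_i)$.

We obtain an optimal vector by inserting one more minimum between $m_{i-1}$ and $m_i$. It has the form of the greedy vectors of Kuivinen [6] and Mizutani [7], with minima of $f$ in place of its values.

**Theorem 4.1** (Kuivinen [6]). *If $f$ is submodular on the product of diamonds and $f(\emptyset)=0$, then*

$$\min f=\max\Big\{\sum_{i=1}^n y(1_i)\ \Big|\ y\in\mathrm P(f),\ y\le\mathbf 0,\ \text{(K1)},\ \text{(K2)}\Big\}.$$

*If $f$ is integer-valued, an integral vector attains the maximum.*

(Proof) If $y\le\mathbf 0$ satisfies (K1) and (K2), then $y(1_i)\le y(a)\le0$ for all $a\in A_i$. Hence

$$T'\preceq T\ \Longrightarrow\ y(T')\ge y(T).\tag{5}$$

If also $y\in\mathrm P(f)$, then $f(T)\ge y(T)\ge\sum_i y(1_i)$ for all $T\in\mathcal T$. It remains to construct such a $y$ with $\sum_i y(1_i)=\min f$.

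For $a\in A_i$ put $\mu(a)=\min\{f(T)\mid T\in\mathcal T,\ T\subseteq V_{i-1}\cup\{a\}\}$, so that $m_i\le\mu(a)\le m_{i-1}$. For distinct $a,b\in A_i$, sets attaining $\mu(a)$ and $\mu(b)$ have their join in $V_i$ and their meet in $V_{i-1}$. Thus $\mu(a)+\mu(b)\ge m_i+m_{i-1}$. Choose $p_i\in A_i$ maximizing $\mu$. Then $2\mu(p_i)\ge m_i+m_{i-1}$. Define

$$y(1_i)=m_i-m_{i-1},\qquad y(p_i)=\mu(p_i)-m_{i-1},\qquad y(a)=m_i-\mu(p_i)\quad(a\in A_i\setminus\{p_i\}).$$

For $a\in A_i\setminus\{p_i\}$ we have $y(a)\le y(p_i)\le0$ and $y(a)+y(p_i)=y(1_i)$. So $y$ is nonpositive and satisfies (K1) and (K2). Also $\sum_i y(1_i)=\min f$, and $y$ is integral if $f$ is integer-valued.

We prove $y(T)\le f(T)$ by the induction of Lemma 2.1, the case $T=\emptyset$ being trivial. Let $i=\max I(T)$ and $T\cap U_i=\{v\}$. If $v\in\{1_i,p_i\}$, let $S\subseteq V_{i-1}$ attain $m_{i-1}$. Otherwise let $S\subseteq V_{i-1}\cup\{p_i\}$ attain $\mu(p_i)$.

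We always have $T\vee S\subseteq V_i$, and $T\vee S\subseteq V_{i-1}\cup\{p_i\}$ when $v=p_i$. In every case, therefore, $f(T\vee S)-f(S)\ge y(v)$. In every case we also have $T\wedge S\preceq T\setminus\{v\}$. Submodularity, the induction hypothesis and (5) now give

$$f(T)\ge y(v)+f(T\wedge S)\ge y(v)+y(T\wedge S)\ge y(T).\qquad\square$$

## 5 Concluding Remarks

The min-max theorem for t-submodular functions, with its integrality statement, follows from formula (3) and one induction. The formula is not an efficient algorithm, since it involves the minimum of $f$ itself. Nor does it supply a polynomial-time checkable certificate that $z^*\in\mathrm P(f)$.

Polynomial-time minimization in the value oracle model has been achieved by other methods, for products of diamonds by Fujishige, Király, Makino, Takazawa and Tanigawa [3] and for products of finite modular lattices by Mizutani [7]. Our argument does not address the corresponding question for $k$-submodular functions with $k\ge3$.
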